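# Risk-Constrained Quadratic Control with Estimation Risk: Non-Gaussian Invariant Filters and Positive Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive-variance constraints on a partially observed linear system lead to gains that depend on conditional moments of the estimation error. Koumpis, Tsiamis and Kalogerias obtain off-line gains by removing this error from the risk. The error can be kept whenever the noise model is *invariant*, meaning that the error is independent of the observations and has a steady-state law, as in the stationary Kalman filter.

We determine which stable plants, of any dimension, admit a non-Gaussian invariant model. We assume observability, independent process and output noise, a nondegenerate random initial state, and mild conditions on moments and densities. Such a model exists if and only if the plant has a direct summand that is a *positive system*: one that preserves the product of an orthant in its measured coordinates and a proper cone in its hidden ones.

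For every stable positive system we construct skewed noise for which the optimal filter is an explicit recursion of the same dimension as the plant. The optimal risk-averse gains, with the estimation error included, are then computed off-line. Conversely, every invariant model splits the plant, stable or not, into a Gaussian block and a positive block of spectral radius at most one.

## 1 Introduction

A controller that guards against rare events must cope with future disturbances and with its own uncertainty about the state. The predictive variance of [2] accounts for both. Its optimal gains, however, obey a Riccati recursion driven by conditional moments, which in general depend on the data.

Koumpis, Tsiamis and Kalogerias [1] avoid this difficulty by conditioning the state and output risks on the hidden state. They motivate this step by the statement that the policy of [2] can be pre-computed only under Gaussian noise. Their solution makes two concessions. The risk ignores the estimation error, and the simulations replace the minimum mean square error (mmse) estimate by a Kalman filter.

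We ask when both concessions can be withdrawn. The known solvable cases, Gaussian noise and full observation, share a property singled out in [2]: the prediction error is independent of the past. We determine how far this property extends in steady state. Under Assumption 1 below, our contributions are as follows.

**Exact filters for positive systems.** Every stable positive system admits skewed noise for which the conditional law of the state is a translate of one fixed law (Theorem 1). The cone need not be polyhedral, and any number of coupled states may be hidden.

**Necessity of positivity.** Every invariant model splits the plant into a Gaussian block and a positive block without poles outside the unit disc (Theorem 2). This completes the classification of stable plants, and of all plants with an invertible output matrix. A single-output plant with an unstable pole, or whose dominant poles are all nonreal, admits only Gaussian invariant models.

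**Off-line policies with estimation risk.** For the models we construct, the state-output problem of [1] is solved exactly with the estimation error restored (Proposition 2). Thus, with a random initial state, off-line computation is not confined to Gaussian noise. The amplifier of [1] is among the plants that qualify.

**Scope.** The noise in Theorem 1 is tailored to the plant. A random initial state is needed, at least for invertible dynamics (Proposition 1). Our converse concerns independence of the error. It does not cover the weaker requirement that only its second and third conditional moments be deterministic.

**Related work.** Predictive variance was used for fully observed regulation in [3] and for output feedback in [1], [2]. Computing the mmse estimate under general noise is #P-hard [4].

The closest exact filters are the first-order models of Smith and Miller [5] and Shephard [6], which rest on the beta–gamma independence property [7]. In logarithmic coordinates they are random walks observed in log-gamma noise. The multivariate exact filters we know of in this tradition concern matrix-valued volatility [8], or propagate mixtures for special diffusions [9].

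For one scalar measurement, the alternative between Gaussian and log-gamma laws is due to Zhang and Hyvärinen [10, Lemma 7]. The same two families occur in Ferguson's study of exponential families [11]. We prove a vector version as a tool. Our construction also uses a gamma-ratio inequality of Karp and Prilepkina [12, Theorem 5(a)]. To our knowledge, the construction for coupled dynamics and the characterization of plants by invariant cones are new.

**Notation.** A cone is *proper* if it is closed and convex, contains no line, and has nonempty interior. A matrix is *stable* if its spectral radius is below one. It is *substochastic* if it is nonnegative with row sums at most one. A density is *regular* if it is continuous, strictly positive and tends to zero at infinity. For a row vector $\theta$, we write $\phi_\xi(\theta)=\mathbb E e^{i\theta\xi}$.

Let $G_\beta$ be a gamma variable of shape $\beta$ and unit scale, let $\psi=\Gamma'/\Gamma$, and put
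$$L_\beta=\log G_\beta-\psi(\beta).$$
We use three classical facts.

- **(F1)** $\mathbb Ee^{zL_\beta}=e^{-z\psi(\beta)}\Gamma(\beta+z)/\Gamma(\beta)$ for $\operatorname{Re}z>-\beta$. The expectation is infinite for real $z\le-\beta$. By Stirling's formula, $-\log|\phi_{L_\beta}(s)|\sim\pi|s|/2$ as $|s|\to\infty$.
- **(F2)** $L_\beta$ is centered and infinitely divisible, without Gaussian part. Its jumps $-u<0$ have Lévy density $e^{-\beta u}/(u(1-e^{-u}))$.
- **(F3)** A sum of independent unit-scale gamma variables is gamma, with the shapes added, and is independent of the proportions of the summands.

## 2 Risk-constrained formulation with estimation risk

Consider
$$x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad y_t=Cx_t+\epsilon_t,$$
with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^q$. The sequences $(w_t)$ and $(\epsilon_t)$ are centered and i.i.d. They and $x_0$ are mutually independent. The three laws form the *noise model*.

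Let $\mathscr F_t=\sigma(y_{0:t})$, with $\mathscr F_{-1}$ trivial. Inputs $u_t$ are $\mathscr F_t$-measurable with finite fourth moments. Set
$$\hat x_{t|s}=\mathbb E(x_t\mid\mathscr F_s),\qquad \rho_t=x_t-\hat x_{t|t-1},\qquad e_t=x_t-\hat x_{t|t}.$$
Subtracting the known response to the inputs shows that $\mathscr F_t$, $\rho_t$ and $e_t$ do not depend on the policy [1, Lemma 2].

**Assumption 1 (Regularity).** The pair $(A,C)$ is observable and $\operatorname{rank}C=q$. The variables $x_0,w_t,\epsilon_t$ have finite fourth moments, $\operatorname{Cov}x_0\succ0$, and $Cx_0$ and $\epsilon_t$ have regular densities.

For $Q,Q_s,Q_o\succeq0$ and $R\succ0$, the control problem is
$$
\begin{aligned}
\min_u\quad &J(u)=\mathbb E\Big\{\|x_N\|_Q^2+\sum_{t=0}^{N-1}\big(\|x_t\|_Q^2+\|u_t\|_R^2\big)\Big\}\\
\text{s.t.}\quad &J_s(u)=\sum_{t=1}^N\mathbb E\operatorname{Var}\big(\|x_t\|_{Q_s}^2\mid\mathscr F_{t-1}\big)\le\delta_s,\\
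&J_o(u)=\sum_{t=1}^N\mathbb E\operatorname{Var}\big(\|y_t\|_{Q_o}^2\mid\mathscr F_{t-1}\big)\le\delta_o .
\end{aligned}\tag{1}
$$
The problem of [1] is obtained by adding $x_{0:t-1}$ to the conditioning.

**Definition 1 (Invariance).** A noise model is *invariant* if, for every $t\ge0$, $e_t$ is independent of $\mathscr F_t$ and $\rho_t$ has the law of $\rho:=x_0-\mathbb Ex_0$.

Invariance can be tested in one step. With $\rho,\epsilon,w$ independent, it is equivalent to

- **(I1)** $e:=\rho-\mathbb E(\rho\mid C\rho+\epsilon)$ is independent of $C\rho+\epsilon$;
- **(I2)** $Ae+w$ has the law of $\rho$.

These are the conditions on $e_0$ and $\rho_1$. Conversely, they give invariance by induction, because $\mathscr F_t=\mathscr F_{t-1}\vee\sigma(C\rho_t+\epsilon_t)$ and $\rho_{t+1}=Ae_t+w_{t+1}$. In particular, $\rho_t$ is then independent of $\mathscr F_{t-1}$.

The independence condition says that the mmse estimate carries all available information about the state. To see this, suppose $(A,B)$ is controllable, $t\ge n$, and the conditional law of $x_t$ is a measurable function of $\hat x_{t|t}$, the same for all policies. Open-loop inputs shift $\hat x_{t|t}$ by an arbitrary vector and leave $e_t$ unchanged. By Fubini's theorem, the conditional law of $e_t$ is then deterministic.

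**Definition 2 (Positivity).** The pair $(A,C)$ is *positive* if, in suitable bases of the state and output spaces, $C=[\,I_q\ \ 0\,]$ and $A$ maps $\mathbb R_+^q\times\mathcal K$ into itself for some proper cone $\mathcal K\subset\mathbb R^{n-q}$.

When $\mathcal K$ is an orthant, $A$ is a nonnegative matrix and the sensors read some of the coordinates. We call $(A_1,C_1)$ a *summand* of $(A,C)$ if $A=A_1\oplus A_2$ and $C=C_1\oplus C_2$ in suitable bases. Here $A_1$ must have positive dimension, while the second block may be absent.

## 3 Invariant models and optimal risk-averse controllers

We first construct invariant models, then show that positivity is necessary, and finally solve (1). The longer proofs are in the Appendix.

### 3.1 Construction for positive systems

By (F3), a measurement in log-gamma noise increases the shape of a log-gamma coordinate and preserves its scale. The difficulty is the prediction step, since $A$ mixes the coordinates. The following lemma provides process noise that restores their independence exactly.

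**Lemma 1 (Gamma Transport).** *Let $(v_i)$ be a finite or countable family spanning $\mathbb R^n$, with $\sum_i|v_i|<\infty$. Suppose that*
$$Av_j=\sum_i a_{ij}v_i,\qquad a_{ij}\ge0,\qquad \sum_j a_{ij}\le1 .$$
*Let $\alpha_j,\beta_i>0$ take finitely many values and satisfy*
$$\alpha_j\ge\sum_{i:\,a_{ij}>0}(1+a_{ij}\beta_i)\quad\text{for every }j.\tag{2}$$
*Then there is a centered $w$, with all moments finite and $\operatorname{Cov}w\succ0$, such that*
$$A\sum_j v_jL_{\alpha_j}+w\ \overset{d}{=}\ \sum_i v_iL_{\beta_i},$$
*where the random variables on each side are independent.*

**Theorem 1 (Existence).** *Let $(A,C)$ be observable. Suppose that either (a) $(A,C)$ is positive and $A$ is stable, or (b) $C=I$ and $A$ is substochastic.*

*Then there is an invariant model satisfying Assumption 1, with $\operatorname{Cov}w\succ0$. In suitable bases, $C=[\,I_q\ \ 0\,]$, the output noise has independent coordinates $-L_{\nu_i}$, and the mmse filter is*
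$$\hat x_{t|t}=\hat x_{t|t-1}+C^\top\varphi(y_t-C\hat x_{t|t-1}),\qquad \hat x_{t+1|t}=A\hat x_{t|t}+Bu_t.\tag{3}$$
*Here $\varphi$ acts coordinatewise, with constants $\beta_i,\nu_i>0$, as*
$$\varphi_i(s)=\psi(\beta_i+\nu_i)-\psi(\beta_i)-\log\big(1+e^{\psi(\nu_i)-\psi(\beta_i)-s}\big).$$

The correction saturates for large positive innovations, which the filter attributes to the sensor. It has asymptotic slope one for large negative innovations, which it attributes to the state.

### 3.2 Necessity of positivity

**Theorem 2 (Rigidity).** *Let an invariant model satisfy Assumption 1. In suitable bases,*
$$A=A_+\oplus A_G,\qquad C=C_+\oplus C_G,$$
*where either block may be absent, and the following hold.*

1. *The $G$-components of $x_0$, $w_t$ and $\epsilon_t$ are Gaussian.*
2. *The remaining coordinates of $\epsilon_t$ are independent, with laws $-L_{\nu_i}$.*
3. *The pair $(A_+,C_+)$ is positive, and $A_+$ has spectral radius at most one. If $C_+$ is square, then $A_+$ is similar to a substochastic matrix.*

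**Corollary 1 (Classification).** *Let $(A,C)$ be observable with $\operatorname{rank}C=q$, and consider invariant models satisfying Assumption 1.*

1. *If $A$ is stable, a non-Gaussian model exists if and only if $(A,C)$ has a positive summand.*
2. *If $C$ is invertible, one exists if and only if $A$ has a direct summand similar to a substochastic matrix.*
3. *If $q=1$ and one exists, then the spectral radius of $A$ is an eigenvalue and is at most one. If $q=1$ and all eigenvalues lie in $[0,1)$, one exists.*

*Proof.* Necessity in parts 1 and 2 is Theorem 2. For sufficiency, apply Theorem 1 to the summand. Give the complementary block independent standard Gaussian noises and a Gaussian initial state with the steady-state Kalman prediction covariance.

For $q=1$, observability allows only one block in Theorem 2. A matrix preserving a proper cone has its spectral radius as an eigenvalue [13], which gives the first claim of part 3. Observable single-output pairs with the same characteristic polynomial are equivalent. If the eigenvalues lie in $[0,1)$, we may therefore take $C=[1\ 0\cdots0]$ and $A$ upper bidiagonal with ones above the diagonal. This pair is positive. ∎

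The next result gives a sense in which the Gaussian-only statement of [1] does hold.

**Proposition 1 (Known Initial State).** *Let $x_0$ be deterministic, $A$ invertible and $(A,C)$ observable. Suppose that the noises have finite fourth moments and that $Cw_t$ and $\epsilon_t$ have regular densities. If $e_t$ is independent of $\mathscr F_t$ for $t\le n+1$, then both noises are Gaussian.*

### 3.3 Optimal risk-averse control policies

Under invariance, the Lagrangian method of [1]–[3] applies to (1). Let $p=C\rho+\epsilon$, $\Sigma=\operatorname{Cov}\rho$ and $S=\operatorname{Cov}p$. For $\mu_s,\mu_o\ge0$, define
$$
\begin{aligned}
Q_\mu&=Q+4\mu_sQ_s\Sigma Q_s+4\mu_oC^\top Q_oSQ_oC,\\
m_\mu&=2\mu_sQ_s\,\mathbb E(\rho\rho^\top Q_s\rho)+2\mu_oC^\top Q_o\,\mathbb E(pp^\top Q_op).
\end{aligned}
$$
Starting from $P_N=Q_\mu$ and $\eta_N=m_\mu$, set
$$
\begin{gathered}
H_t=R+B^\top P_{t+1}B,\qquad K_t=-H_t^{-1}B^\top P_{t+1}A,\qquad l_t=-H_t^{-1}B^\top\eta_{t+1},\\
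P_t=Q_\mu+A^\top P_{t+1}(A+BK_t),\qquad \eta_t=m_\mu+(A+BK_t)^\top\eta_{t+1}.
\end{gathered}
$$

**Proposition 2 (Off-line Optimal Policy).** *For an invariant model satisfying Assumption 1, the policy $u_t^*=K_t\hat x_{t|t}+l_t$ minimizes $J+\mu_sJ_s+\mu_oJ_o$ over all admissible policies. Hence it solves (1) with $\delta_s=J_s(u^*)$ and $\delta_o=J_o(u^*)$.*

*Proof.* Write $\hat x=\hat x_{t|t-1}$. Since $\rho_t$ is independent of $\mathscr F_{t-1}$,
$$\operatorname{Var}\big(\|x_t\|^2_{Q_s}\mid\mathscr F_{t-1}\big)=4\hat x^\top Q_s\Sigma Q_s\hat x+4\hat x^\top Q_s\mathbb E(\rho\rho^\top Q_s\rho)+\operatorname{Var}\|\rho\|^2_{Q_s}.\tag{4}$$
The output risk has the same form with $C\hat x$, $p$ and $Q_o$. Replacing $\hat x$ by $x_t$ changes the expectations by constants. Up to a constant, the Lagrangian therefore has stage cost $\|x_t\|_{Q_\mu}^2+2m_\mu^\top x_t+\|u_t\|_R^2$.

Completing squares with the recursions above turns it into a constant plus $\sum_t\mathbb E\|u_t-K_tx_t-l_t\|^2_{H_t}$. By orthogonality, each term equals
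$$\mathbb E\|u_t-K_t\hat x_{t|t}-l_t\|^2_{H_t}+\mathbb E\|K_te_t\|^2_{H_t}.$$
The second part does not depend on the policy, and $u^*$ makes the first part zero. ∎

## 4 Examples and results

### Case 1. (The amplifier of [1])

The example of [1] has
$$A=\begin{bmatrix}0.172&0\\1.046&0.8869\end{bmatrix},\qquad C=[\,0.05\ \ {-1}\,].$$
In the coordinates $(0.05x_1-x_2,\,-10x_1)$ it becomes
$$A=\begin{bmatrix}0.8869&0.1081745\\0&0.172\end{bmatrix},\qquad C=[\,1\ \ 0\,].$$
This matrix is substochastic, and (2) holds for the coordinate vectors with $\beta=(1,3)$ and $\alpha=(2,3)$. Take the process noise of Lemma 1 and the centered Gumbel output noise $-L_1$. The exact filter is then (3) with $\varphi(s)=1-\log(1+e^{-s})$.

The prediction error has independent coordinates $L_1$ and $L_3$. Both are skewed, so the affine term of Proposition 2 is in general active.

### Case 2. (The loss of affine output feedback)

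Let $A=B=C=Q_s=1$, $\rho=L_1$ and $\epsilon=-L_\nu$. Let $w$ be the centered logarithm of a $\operatorname{Beta}(1,\nu)$ variable. This model, of the type in [5], [6], is invariant by (F3). With $\kappa_j=\psi^{(j-1)}(1)$, equation (4) gives the expected state risk per stage as
$$r_*+4\kappa_2\,\mathbb E\Big(\hat x_{t|t-1}+\frac{\kappa_3}{2\kappa_2}\Big)^2,\qquad r_*=\kappa_4+2\kappa_2^2-\frac{\kappa_3^2}{\kappa_2}\approx8.39 .$$
The policy $u_t=-\hat x_{t|t}-\kappa_3/(2\kappa_2)$ attains $r_*$ for every $\nu$.

Now take any policy affine in the observations, such as the Kalman-based implementation in [1]. Then $\operatorname{Var}x_t$ is at least the Kalman prediction variance $\Pi_t$, so the risk is at least $r_*+4\kappa_2(\Pi_t-\kappa_2)$. The limit $\Pi$ satisfies $\Pi^2=W(\Pi+E)$, where $W=\psi'(1)-\psi'(1+\nu)$ and $E=\psi'(\nu)$. Hence
$$\Pi\ge\sqrt{WE}\sim\sqrt{|\psi''(1)|/\nu}\qquad(\nu\to0).$$
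The long-run risk of affine feedback thus exceeds the least attainable risk by an unbounded factor.

### Case 3. (Second-order plants)

Let $n=2$ and $q=1$, with $(A,C)$ observable and $A$ stable. A non-Gaussian invariant model satisfying Assumption 1 exists exactly when the poles are real and have nonnegative sum.

Indeed, $\mathcal K$ is a half-line, so positivity makes $A$ similar to a nonnegative $2\times2$ matrix. Such a matrix has real eigenvalues and nonnegative trace. Conversely, two nonnegative poles are covered by Corollary 1. For poles of opposite sign, use the realization
$$\begin{bmatrix}\operatorname{tr}A&1\\-\det A&0\end{bmatrix},\qquad [\,1\ \ 0\,].$$
In particular, a pair of nonreal poles forces Gaussian noise, however well damped it is.

## 5 Conclusion and future work

Under Assumption 1, the steady-state mechanism that makes Gaussian risk-averse output feedback computable off-line extends to non-Gaussian noise on exactly those stable plants that have a positive summand. For the constructed noise, the estimation error can be kept in the risk and the filter is exact.

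Two questions remain open. One is the classification when the positive block has spectral radius exactly one and some of its states are hidden. The other is whether deterministic second and third conditional moments already imply independence of the error.

## 6 Appendix

### 6.1 Proof of Lemma 1

Write $\langle\xi\rangle=\xi-\mathbb E\xi$. Sums over pairs $(i,j)$ are restricted to $a_{ij}>0$. Put $\gamma_{ij}=1+a_{ij}\beta_i$. By (2), each column contains finitely many such pairs.

Take independent gamma variables $G_{ij}$ of shape $\gamma_{ij}$, and $G_j'$ of shape $\alpha_j-\sum_i\gamma_{ij}$. Shape zero means $G'_j=0$. Let
$$S_j=G_j'+\sum_iG_{ij},\qquad D_{ij}=G_{ij}/S_j .$$
By (F3), the $S_j$ are independent gamma variables of shapes $\alpha_j$, and they are independent of the array $(D_{ij})$.

By (F2), the Lévy density of $\sum_ja_{ij}\langle\log G_{ij}\rangle$ at $-u$ is
$$\frac{e^{-\beta_iu}}{u}\sum_j\frac1{e^{u/a_{ij}}-1}\ \le\ \frac{e^{-\beta_iu}}{u^2}\sum_ja_{ij}\ <\ \frac{e^{-\beta_iu}}{u(1-e^{-u})}.$$
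This is the comparison of [12]. Let $J_i$ be centered and infinitely divisible, without Gaussian part, with Lévy density equal to the difference of the two outer expressions. Take the $J_i$ independent of each other and of the gamma variables. Then
$$\xi_i=J_i+\sum_ja_{ij}\langle\log G_{ij}\rangle$$
are independent, with laws $L_{\beta_i}$. Define
$$w=\sum_iv_i\Big(J_i+\sum_ja_{ij}\langle\log D_{ij}\rangle\Big).$$
This vector is independent of $(S_j)$. Since $\log G_{ij}=\log D_{ij}+\log S_j$,
$$\sum_iv_i\xi_i=w+\sum_j\Big(\sum_ia_{ij}v_i\Big)\langle\log S_j\rangle=w+A\sum_jv_j\langle\log S_j\rangle .$$

The shapes $\alpha_j,\beta_i,\gamma_{ij}$ lie in a compact subset of $(0,\infty)$. Hence all centered logarithms above, and the $J_i$, are uniformly bounded in every $L^p$ with $p<\infty$. As $\sum_{i,j}|v_i|a_{ij}\le\sum_i|v_i|<\infty$, the series converge absolutely in $L^p$. Finally, each $J_i$ has positive variance, so
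$$\operatorname{Cov}w\succeq\sum_i(\operatorname{Var}J_i)\,v_iv_i^\top\succ0.\qquad∎$$

### 6.2 Proof of Theorem 1

#### 6.2.1 Choice of generators

We find data for Lemma 1 with two further properties:

- $v_1,\dots,v_q$ are the first $q$ coordinate vectors, and $\alpha_i=\beta_i+\nu_i$ with $\nu_i>0$ for these indices;
- all other $v_i$ lie in $\ker C$ and have $\alpha_i=\beta_i$.

In case (b), take the coordinate vectors, $\beta_i=1$ and $\nu_i=2n$.

In case (a), partition $A$ into blocks according to $\mathbb R^q\times\mathbb R^{n-q}$. Positivity says that
$$A_{11}\ge0,\quad A_{12}\mathcal K\subset\mathbb R^q_+,\quad A_{21}\mathbb R_+^q\subset\mathcal K,\quad A_{22}\mathcal K\subset\mathcal K.$$
Choose $z=(z_1,z_2)$ interior to $\mathbb R^q_+\times\mathcal K$. Then $d=\sum_{k\ge0}A^kz$ is interior too. Rescale the measured coordinates so that $d=(\mathbf 1,d_2)$. The identity $d=Ad+z$ reads
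$$\mathbf 1=A_{11}\mathbf 1+A_{12}d_2+z_1,\qquad d_2=A_{21}\mathbf 1+A_{22}d_2+z_2.\tag{5}$$
If $n=q$, we are now in case (b). Otherwise choose $\lambda\in(0,1)$ so close to one that
$$z'=d_2-\lambda^{-1}A_{22}d_2-A_{21}\mathbf 1\in\operatorname{int}\mathcal K.$$

Let $g_1,\dots,g_q$ be the columns of $A_{21}$. Write $z'$ as a sum of linearly independent vectors $g_{q+1},\dots,g_n\in\mathcal K$, obtained by perturbing $z'/(n-q)$. Put $g_{l,k}=\lambda^{-k}A_{22}^kg_l\in\mathcal K$ for $k\ge0$. Since $\sum_lg_l=d_2-\lambda^{-1}A_{22}d_2$, telescoping gives
$$d_2-\sum_{k<m}\sum_lg_{l,k}=\lambda^{-m}A_{22}^md_2\in\mathcal K.\tag{6}$$
Some linear functional dominates the norm on the proper cone $\mathcal K$. Applying it to (6) gives $\sum_{l,k}|g_{l,k}|<\infty$.

Let $v_{l,k}=(0,g_{l,k})$. Together with $v_1,\dots,v_q$ these vectors span $\mathbb R^n$, and
$$Av_j=\sum_{i\le q}(A_{11})_{ij}v_i+v_{j,0},\qquad Av_{l,k}=\sum_{i\le q}(A_{12}g_{l,k})_iv_i+\lambda v_{l,k+1}.$$
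All coefficients are nonnegative. A row indexed by $(l,k)$ has sum $0$, $1$ or $\lambda$. By (5) and (6), row $i\le q$ has sum at most $(A_{11}\mathbf 1+A_{12}d_2)_i<1$.

Set $b=(2q+1)/(1-\lambda)$ and
$$\beta_i=1,\quad \nu_i=2q+b\quad(i\le q),\qquad \alpha_{l,k}=\beta_{l,k}=b.$$
The right side of (2) is at most $2q+1+b=\alpha_j$ for $j\le q$. For the other columns it is at most $2q+1+\lambda b=b$. So Lemma 1 applies.

#### 6.2.2 The filter

Let $\rho=\sum_iv_iL_{\beta_i}$, with independent terms, and take $w$ from Lemma 1. For $i\le q$, write
$$(C\rho)_i=\log G_i-\psi(\beta_i),\qquad \epsilon_i=-\log G_i'+\psi(\nu_i),$$
where $G'_i$ is an independent gamma variable of shape $\nu_i$. Assumption 1 holds.

The innovation $C\rho+\epsilon$ is a bijective function of the ratios $G_i'/G_i$, and
$$\log G_i=\log(G_i+G_i')-\log(1+G_i'/G_i).$$
By (F3), the sums $G_i+G_i'$ are independent of these ratios. The terms of $\rho$ in $\ker C$ are independent of both. Hence
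$$\mathbb E(\rho\mid C\rho+\epsilon)=C^\top\varphi(C\rho+\epsilon),$$
and $e$ is independent of the innovation, with the law of $\sum_iv_iL_{\alpha_i}$. This proves (I1) and (3). Lemma 1 gives (I2). ∎

### 6.3 The structure of one measurement

**Lemma 2.** *Let $\rho$ and $\epsilon$ be independent, centered and square integrable. Suppose that $C\rho$ and $\epsilon$ have regular densities and that (I1) holds. In a suitable output basis, and for some $0\le r\le q$,*
$$\rho=VX+UZ+\zeta,\qquad e=V\tilde X+U\tilde Z+\zeta,\qquad C[\,V\ \ U\,]=I_q,\qquad C\zeta=0.\tag{7}$$
*The three terms in each sum are independent and centered. The vectors $X,\tilde X\in\mathbb R^r$ have independent coordinates $L_{\beta_i}$ and $L_{\beta_i+\nu_i}$, respectively. The vectors $Z,\tilde Z\in\mathbb R^{q-r}$ are nondegenerate Gaussian. The noise $\epsilon$ consists of $r$ independent coordinates $-L_{\nu_i}$ and an independent Gaussian block.*

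*Proof.* Put $\xi=C\rho$, $Y=\xi+\epsilon$ and $m(y)=\mathbb E(\xi\mid Y=y)$. Let $e^{-a}$ and $e^{-b}$ be the densities of $\xi$ and $-\epsilon$. Write $\tau_sf=f(\cdot-s)$.

*Step 1: a functional equation.* By dominated convergence, $m$ and the positive density of $Y$ are continuous. The conditional density of $\xi-m(Y)$ given $Y=y$ is therefore jointly continuous. By (I1) it is a fixed density $e^{-k}$. Thus, modulo additive constants,
$$a+\tau_yb=\tau_{m(y)}k\qquad\text{for all }y.\tag{8}$$

For $f\in\{a,b,k\}$, let $\mathcal V_f$ be the span of the distributions $\partial_1f,\dots,\partial_qf$, modulo constants. It has dimension $q$. Otherwise $f$ would be affine along a family of parallel lines, and $e^{-f}$ would not be integrable.

Fix $y_0$. Choose smooth compactly supported $\chi_1,\dots,\chi_q$ of integral zero whose pairing with $\tau_{m(y_0)}\mathcal V_k$ is nonsingular. The smooth map $\Phi(s)=(\int\chi_j\,\tau_sk)_j$ is then locally invertible at $m(y_0)$. By (8), $\Phi\circ m$ is smooth. Hence $m$ is smooth.

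Differentiating (8) in $y$ gives
$$\tau_y\partial_jb=\sum_i\partial_jm_i(y)\,\tau_{m(y)}\partial_ik .$$
So $Dm(y)$ is invertible and $\tau_y\mathcal V_b=\tau_{m(y)}\mathcal V_k$. Differentiating (8) in its argument now gives $\mathcal V_a=\tau_y\mathcal V_b$ for every $y$. Thus $\mathcal V_a=\mathcal V_b$ is translation invariant.

*Step 2: the densities.* A finite-dimensional translation-invariant space of distributions consists of smooth functions, since a sufficiently narrow mollifier acts invertibly on it. Hence $a$ and $b$ are smooth, and
$$\nabla^2a(x+s)=T(s)\nabla^2a(x),\qquad T(s+s')=T(s)T(s'),$$
where $T$ is the continuous action of translations on $\mathcal V_a$.

By regularity, $a$ has a minimizer $x_*$. A null vector of $\nabla^2a(x_*)$ would be a null vector at every point, contradicting $\dim\mathcal V_a=q$. We may thus choose coordinates with $\nabla^2a(x_*)=I$.

The matrices $T(s)=\nabla^2a(x_*+s)$ are now symmetric and commute. An orthogonal change of basis makes them diagonal, with entries that are exponentials of linear forms. A diagonal Hessian means $a=\sum_ia_i(x_i)$, so $a_i''$ is a positive multiple of $e^{\lambda_ix_i}$. Rescale and reorder so that $\lambda_i=1$ for $i\le r$ and $\lambda_i=0$ otherwise. Integrability and centering give $\xi=(X,Z)$ as stated.

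The space $\mathcal V_b=\mathcal V_a$ is spanned by $e^{x_i}$ for $i\le r$ and $x_i$ for $i>r$. Thus $\partial_i\partial_jb$ is a multiple of $e^{x_i}$ if $i\le r$, and is constant if $i>r$. By symmetry it vanishes whenever $i\le r$ and $j\ne i$. Integrability gives the stated law of $\epsilon$. By (F3) and Gaussian conditioning, $Ce=(\tilde X,\tilde Z)$ has the stated law.

*Step 3: the hidden coordinates.* Let
$$F(x)=\mathbb E(\rho\mid\xi=x),\qquad \tilde F(s)=\mathbb E(e\mid Ce=s).$$
The pairs $(\xi,\epsilon)$ and $(Ce,Y)$ determine each other and have positive densities. Condition $\rho=e+\mathbb E(\rho\mid Y)$ on either pair. Since $\epsilon$ is independent of $\rho$, and $Y$ of $e$,
$$F(s+m(y))=\tilde F(s)+\mathbb E(\rho\mid Y=y)\quad\text{for a.e. }(s,y).$$
By continuity of $m$, the distribution $DF$ is invariant under all translations $m(y)-m(y')$. These fill a neighborhood of zero, because $Dm$ is invertible. So $F$ is affine. Centering gives $F(x)=[\,V\ \ U\,]x$, and $CF(x)=x$ gives $C[\,V\ \ U\,]=I$.

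Put $\zeta=\rho-F(\xi)=e-\tilde F(Ce)$. For bounded measurable $f$, the same conditioning gives
$$\mathbb E\big(f(\zeta)\mid\xi=s+m(y)\big)=\mathbb E\big(f(\zeta)\mid Ce=s\big)\quad\text{for a.e. }(s,y).$$
The translation argument shows that $\mathbb E(f(\zeta)\mid\xi)$ is constant. So $\zeta$ is independent of $(\xi,\epsilon)$, and (7) follows. ∎

### 6.4 Proof of Theorem 2

Apply Lemma 2. Let $C_+$ be the first $r$ rows of $C$, and $C_G$ the others. Let $\mathcal O_+$ and $\mathcal O_G$ be the spans of the rows of all $C_+A^k$ and all $C_GA^k$, respectively. By (I2),
$$|\phi_\rho(\theta)|=|\phi_e(\theta A)|\,|\phi_w(\theta)|\le|\phi_e(\theta A)|.\tag{9}$$

#### 6.4.1 Splitting the plant

Cramér's theorem [14] states that independent summands of a Gaussian variable are Gaussian, constants included. By (7), $\theta\rho$ is Gaussian exactly when $\theta V=0$ and $\theta\zeta$ is Gaussian. The same criterion holds for $\theta e$.

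The set of such $\theta$ is therefore closed under adding combinations of rows of $C_G$. By (I2) and Cramér's theorem, it is closed under $\theta\mapsto\theta A$. These two operations generate $\mathcal O_G$ from zero. Hence
$$\theta\rho\text{ and }\theta w\text{ are Gaussian for all }\theta\in\mathcal O_G.\tag{10}$$

We next show that, for some constant $c$,
$$\theta U=0\quad\text{and}\quad|\phi_\rho(\theta)|\ge e^{-c|\theta|}\qquad\text{for all }\theta\in\mathcal O_+.\tag{11}$$
Let $\mathcal O_k$ be the span of the rows of $C_+A^j$ for $j<k$. The claim is trivial on $\mathcal O_0=\{0\}$. Suppose it holds on $\mathcal O_k$.

For $\theta'\in\mathcal O_k$, (9) gives $|\phi_e(s\theta'A)|\ge e^{-c|s||\theta'|}$ for all real $s$. This excludes a nondegenerate Gaussian summand, so $\theta'AU=0$. It also gives $|\phi_\zeta(\theta'A)|\ge e^{-c|\theta'|}$.

Every $\theta\in\mathcal O_{k+1}$ can be written as $\sigma C_++\theta'A$, with $(\sigma,\theta')$ depending linearly on $\theta$. Then $\theta U=0$ and
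$$|\phi_\rho(\theta)|=|\phi_X(\theta V)|\,|\phi_\zeta(\theta'A)|\ge e^{-c'|\theta|},$$
by (F1). Since $\mathcal O_n=\mathcal O_+$, induction proves (11).

As $\operatorname{Cov}\rho\succ0$, (10) and (11) imply $\mathcal O_+\cap\mathcal O_G=\{0\}$. By observability the two spaces are complementary. Using bases of them as state coordinates makes $A$ and $C$ block diagonal. This proves parts 1 and 2.

From now on we work in the $+$ block and drop its subscript. Choose as its basis the columns of $V$, followed by a basis of $\ker C$. Then
$$C=[\,I_r\ \ 0\,],\qquad V=C^\top,\qquad\rho=(X,\zeta),\qquad e=(\tilde X,\zeta).$$
The block is observable and satisfies (I2). By (11) and finiteness of the variance, after enlarging $c$,
$$0\le-\log|\phi_\rho(\theta)|\le c\min(|\theta|,|\theta|^2).\tag{12}$$

#### 6.4.2 The spectral radius

Define the decay rate
$$D(\theta)=\limsup_{s\to\infty}\ -s^{-1}\log|\phi_\rho(s\theta)|.\tag{13}$$
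By (F1), it is unchanged when $\rho$ is replaced by $e$, and $D(\theta)\ge\frac\pi2\|\theta V\|_1$. It equals $\pi/2$ at each row of $C$. By (9), $D(\theta A)\le D(\theta)$.

Each row of $CA^kV$ therefore has $\ell_1$ norm at most one. By observability, the sequence $A^kV$ is bounded.

Suppose that $\theta A=\lambda\theta$, with $\theta\ne0$ complex and $|\lambda|>1$. Boundedness forces $\theta V=0$, so $\theta e=\theta\rho$. Then (I2) gives
$$\mathbb E|\theta\rho|^2\ge|\lambda|^2\,\mathbb E|\theta\rho|^2,$$
contradicting $\operatorname{Cov}\rho\succ0$. So the spectral radius is at most one.

#### 6.4.3 An invariant cone

Let $\mathcal T$ be the class of centered real variables $\xi$ for which $M(z)=\mathbb Ee^{z\xi}$ is finite and nonzero on $\operatorname{Re}z\ge0$, with
$$\big|\log|M(z)|\big|=O(1+|z|^{3/2})\quad\text{on that half-plane.}$$
By (F1) and Stirling's formula, $aL_\beta\in\mathcal T$ if and only if $a\ge0$.

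A sum of two independent centered variables belongs to $\mathcal T$ if and only if both do. One direction is clear. For the other, let $M=M_1M_2$. Jensen's inequality gives $M_j\ge1$ on the real axis, whence
$$|M_j(z)|\le M(\operatorname{Re}z),\qquad |M_j(z)|\ge|M(z)|/M(\operatorname{Re}z).$$

Consequently
$$\mathcal C:=\{\theta:\theta\rho\in\mathcal T\}=\{\theta:\theta e\in\mathcal T\}=\mathbb R^r_+\times\mathcal C_2,$$
where $\mathcal C_2=\{\theta_2:\theta_2\zeta\in\mathcal T\}$. By (I2), $\mathcal CA\subset\mathcal C$. In block form, for $\sigma\in\mathbb R_+^r$ and $\theta_2\in\mathcal C_2$,
$$\sigma A_{11}+\theta_2A_{21}\ge0,\qquad \sigma A_{12}+\theta_2A_{22}\in\mathcal C_2.\tag{14}$$

Let $\mathcal S_2$ be the convex cone of finite sums $\sum_k\sigma_kA_{12}A_{22}^k$ with $\sigma_k\in\mathbb R^r_+$. Iterating (14) from $\theta_2=0$ gives $\mathcal S_2\subset\mathcal C_2$. Hence $\mathcal S=\mathbb R^r_+\times\mathcal S_2$ is a convex cone with $\mathcal S\subset\mathcal C$ and $\mathcal SA\subset\mathcal S$. It contains the rows of $C$, so it has nonempty interior by observability.

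It remains to show that the closure of $\mathcal S$ contains no line. For this we need a growth bound that is uniform in $\theta$.

**Lemma 3.** *Let $\xi\in\mathcal T$ and $h=\log|M|$. If $|h(it)|\le c\min(|t|,t^2)$ for real $t$, then*
$$|h(z)|\le c'(1+|z|)\log(2+|z|)\qquad(\operatorname{Re}z\ge0),$$
*where $c'$ depends only on $c$.*

*Proof.* The function $h$ is harmonic in the half-plane and continuous up to its boundary. For $z=x+iy$ with $x>0$, consider the regularized Poisson integral
$$h_0(z)=\frac x\pi\int_{\mathbb R}\Big(\frac1{x^2+(t-y)^2}-\frac1{t^2}\Big)h(it)\,dt .$$
On $|t|\le2|z|$, the first term contributes at most $2c|z|$ in absolute value. The second contributes at most $\frac{2c}\pi x(1+\log^+(2|z|))$. On $|t|>2|z|$, the bracket is bounded by $10|z|/|t|^3$, so this range contributes at most $10cx/\pi$.

Thus $h_0$ is harmonic and obeys the required bound. It has the same boundary values as $h$, because locally it is a truncated Poisson integral plus $O(x)$.

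By Schwarz reflection, $h-h_0$ extends to a harmonic function on the plane, odd in $x$, of growth $O(1+|z|^{3/2})$. By Liouville's theorem it equals $bx$ for a constant $b$. As $x\downarrow0$, we have $h(x)/x\to\mathbb E\xi=0$, while
$$\frac{|h_0(x)|}{x}\le\frac c\pi\int_{\mathbb R}\frac{x^2}{x^2+t^2}\,dt=cx\to0.$$
So $b=0$ and $h=h_0$. ∎

Let $\theta_k\in\mathcal S$ converge to $\theta$. By (12) and Lemma 3, the transforms $M_k$ of $\theta_k\rho$ obey a common two-sided bound. In particular, $e^{z\theta_k\rho}$ is bounded in $L^2$ for each $z$ in the half-plane. So $M_k(z)\to\mathbb Ee^{z\theta\rho}$, the bound passes to the limit, and $\theta\rho\in\mathcal T$.

If both $\theta$ and $-\theta$ lie in $\overline{\mathcal S}$, the transform $M$ of $\theta\rho$ is entire and has no zeros. The harmonic function $\log|M|$ has growth $O(1+|z|^{3/2})$, so it is affine. On the imaginary axis it is nonpositive and vanishes at zero, so it vanishes on that axis. Hence $\theta\rho$ is constant, and $\theta=0$.

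Therefore $\overline{\mathcal S}$ is a proper cone. Its dual is a proper cone of the form $\mathbb R^r_+\times\mathcal K$, and $A$ preserves it. This proves positivity. If $C$ is square, then $A\ge0$ by (14), and its row sums are at most one by Section 6.4.2. ∎

### 6.5 Proof of Proposition 1

For $1\le t\le n+1$, the error $\rho_t=Ae_{t-1}+w_t$ is independent of $\mathscr F_{t-1}$ and satisfies (I1). Moreover $C\rho_t$ has a regular density, and $\rho_1=w_1$.

Apply Lemma 2 at each time, obtaining matrices $V_t$. The same output basis works throughout. Indeed, the log-density of $\epsilon$ determines the first $r$ coordinates through its exponential terms, and the span of the others through its quadratic term.

Define $D_t\in[0,\infty]$ by (13) for $\rho_t$. By (7), the rate is the same for $e_t$. As before,
$$D_t(\theta A)\le D_{t+1}(\theta),\qquad D_1(\theta)\ge\tfrac\pi2\|\theta V_1\|_1.$$

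Suppose $r>0$, and let $c$ be the first row of $C$. In the identity $c\rho_{t+1}=cAe_t+cw_{t+1}$, the left side and the last term are both log-gamma. Both characteristic functions decay at the exact rate $\pi/2$, so $D_t(cA)=0$. Therefore $D_1(cA^t)=0$, and $cA^tV_1=0$ for $1\le t\le n$.

Since $A$ is invertible, the Cayley–Hamilton theorem expresses $I$ as a combination of $A,\dots,A^n$. This gives $cV_1=0$, contradicting (7).

Hence $r=0$ and $\epsilon$ is Gaussian. As in Section 6.4.1, if $\theta\rho_{t+1}$ is Gaussian, then so is $(\theta A+\sigma C)\rho_t$ for every row vector $\sigma$. Start with $\theta=0$ at time $n+1$ and descend to time one. By observability, every linear functional of $\rho_1=w_1$ is Gaussian. ∎
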